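# How rare must the disease be? Minimax limits for testing gene–environment interactions with high-dimensional main effects

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chen, Li & Chen (2022) test $q$ coefficients of a generalized linear model at separation $q^{1/4}n^{-1/2}$, provided that the $p$ nuisance coefficients have sparsity $s=o(q^{1/2}/\log p)$. We determine how far this requirement can be relaxed for logistic gene–environment interactions in a case-control sample, when an exposure with $m$ levels is independent of the genetic covariates in the population. The answer depends on the disease prevalence $\pi$. We assume sub-Gaussian, well-conditioned covariates, coefficient vectors of bounded norm, $p\ge n$ and $(\log n)^2\le q=o(n^2)$.

Without sparsity, and with $p\ge n^{1+\delta}$, the minimax separation rate is $q^{1/4}n^{-1/2}+\pi^{m-1}$. For $m\ge3$ this needs a nondegeneracy condition on the exposure main effects, without which the second term is $\pi$. For a binary exposure and $p\ge s^{2+\delta}$, the rate is $q^{1/4}n^{-1/2}+\pi\min(1,s\log p/n)$. The lower bounds apply to every test, even when the prevalence is known. The upper bounds use quadratic statistics that are asymptotically standard normal under the null hypothesis when the prevalence term is negligible.

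*Some key words:* Case-only design; Dense nuisance parameter; Minimax lower bound; Rare-disease assumption; U-statistics.

## 1. INTRODUCTION

A test for interaction between an exposure and many genetic variables must allow for the main effects of those variables. Chen et al. (2022) estimate these effects by the lasso and insert the residuals into the quadratic statistic of Goeman et al. (2011) and Guo & Chen (2016). With bounded eigenvalues, their size theorem requires $s\log p=o(q^{1/2})$. Their simulations suggest some robustness to dense main effects, and their application is a case-control study of schizophrenia, whose lifetime risk is about 1%. This raises the question of whether rarity of the disease can substitute for sparsity.

The relevant literature falls into three categories.

Category 1: gene–environment independence in fixed dimension. For a rare disease, independence allows interactions to be tested from cases alone (Piegorsch et al., 1994). The method is biased when the disease is not rare (Schmidt & Schaid, 1999). The retrospective likelihood of Chatterjee & Carroll (2005) does not need rarity, and Stalder et al. (2017) extend this approach to multivariate genetic factors with an unspecified distribution. These corrections estimate the main effects.

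Category 2: orthogonal scores. Yang et al. (2022) orthogonalize the statistic of Chen et al. (2022) in linear models, under conditions that include $s(\log p)^{3/2}=o(n^{1/2})$. Chen (2007) and Tchetgen Tchetgen et al. (2010) give doubly robust equations for odds ratios. Bonhomme et al. (2024) and Jin et al. (2025) cancel higher powers of the nuisance estimation error.

Category 3: lower bounds in high-dimensional linear models. These cover signal detection (Ingster et al., 2010), inference under sparsity (Cai & Guo, 2017; Xie & Huang, 2026), and dense coefficients with an unknown design (Verzelen & Gassiat, 2018; Bradic et al., 2022). Prevalence plays no part in these problems.

We give matching upper and lower bounds in terms of prevalence, which to our knowledge are the first. For a binary exposure and unrestricted main effects in dimension $p\ge n^{1+\delta}$, no use of the controls can remove the order-$\pi$ bias of the case-only method. With $m$ levels and nondegenerate exposure effects, a new contrast of case means reduces the bias to order $\pi^{m-1}$ without fitting any genetic main effect, and this order is optimal. For a binary exposure with sparse main effects and $p\ge s^{2+\delta}$, the benefits of rarity and sparsity multiply.

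The results have limitations. They require gene–environment independence, which Chen et al. (2022) do not assume, and they identify rates but not constants. The sparse result covers binary exposures only. We do not determine the rate when both $s<n^{1+\delta}$ and $p<s^{2+\delta}$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $h(x)=e^x/(1+e^x)$, and $\epsilon_n=q^{1/4}n^{-1/2}$. We write $a_n\ll b_n$ for $a_n=o(b_n)$, and $a_n\asymp b_n$ when the ratio is bounded away from zero and infinity. Positive constants $c$ and $C$ may change from line to line. They depend only on $\delta$ and on the exposure scores and the constant $M$ introduced below.

## 2. METHODS

Let $Y\in\{0,1\}$ indicate disease. The exposure $A$ takes values $0,\ldots,m-1$, with fixed scores $0=e_0<\cdots<e_{m-1}=1$ and $m\ge2$. The covariate vector is $Z\in\mathbb R^p$, and $G$ consists of its first $q$ coordinates. The choice $G=Z$, used in the data analysis of Chen et al. (2022), is allowed. In the population,

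$$\mathrm{pr}(Y=1\mid A=a,Z)=h(\alpha_a+Z^T\gamma+e_aG^T\beta).\tag{1}$$

We test $H_0:\beta=0$ from $n$ independent subjects. Each is a case or a control with probability $1/2$, and $(A,Z)$ is drawn from its population distribution given $Y$. The sample then follows (1) with a shifted intercept.

We split the sample into equal parts and use all but the last to construct a scalar residual $R=R(Y,A,Z)$. On the last part we compute

$$T=\frac{\sum_{i\ne j}R_iR_jG_i^TG_j}{\{2\sum_{i\ne j}(R_iR_jG_i^TG_j)^2\}^{1/2}},\tag{2}$$

setting $T=0$ if any denominator vanishes. This has the form of the statistic of Chen et al. (2022), with a different residual.

Our first two residuals need only the table of disease by exposure. Let $\hat P_{ya}$ be the proportion of the first half-sample with $(Y,A)=(y,a)$, and put

$$R=Yw_A/\hat P_{1A}.\tag{3}$$

The weights $w=(-1,1,0,\ldots,0)$ give a case-only statistic $T_{\rm c}$. The extrapolated statistic $T_{\rm e}$ uses

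$$w_a=\prod_{a'\ne a}(\hat r_a-\hat r_{a'})^{-1},\qquad \hat r_a=\hat P_{1a}/\hat P_{0a}.\tag{4}$$

The idea is Richardson extrapolation. Under $H_0$ and independence, the mean of $G$ among cases at level $a$ is one smooth function of the marginal disease odds at that level. These odds have order $\pi$, and $\hat r_a$ estimates them up to a common factor. The divided-difference weights (4) annihilate polynomials of degree at most $m-2$, whatever that factor is.

The third statistic, $T_{\rm s}$, is for $m=2$ and uses four parts.

*Step 1.* Among the unexposed subjects in the first part, fit a logistic lasso of $Y$ on $(1,Z)$. Use penalty $\zeta=C_0(\log p/n)^{1/2}$ and restrict the coefficients to a Euclidean ball of radius $C_1$, where $C_0$ and $C_1$ are sufficiently large constants. Let $\hat x(Z)$ be the fitted odds.

*Step 2.* Among the controls in the second part, fit $g/(1+g)$ to $A$ by least squares, where

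$$g(Z)=t_1\frac{1+t_2\hat x(Z)}{1+t_2t_3\hat x(Z)}$$

and $(t_1,t_2,t_3)$ ranges over a grid of mesh $1/n$ in $[M^{-1},M]\times[0,1]\times[e^{-M},e^M]$. Call the result $\hat g$.

*Step 3.* Define

$$H=Y(1-A)\hat g+(1-Y)A\hat x-(1-Y)(1-A)\hat x\hat g,\qquad R=AY/\overline{AY}-H/\bar H,$$

where bars denote averages over the third part.

Step 3 is a form of the doubly robust odds-ratio equation cited in Section 1. Independence enters in Step 2, where an error in $\hat x$ is damped by the prevalence. None of the three statistics uses $\pi$ or $s$.

## 3. ASYMPTOTIC PROPERTIES

We first study the three statistics and then bound the performance of all tests. Fix $\delta>0$ and a constant $M$ that is sufficiently large in terms of the scores. The assumptions refer to the population.

*Assumption 1.* The variables $A$ and $Z$ are independent, and $\kappa_a=\mathrm{pr}(A=a)\ge1/M$ for all $a$.

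*Assumption 2.* Every unit vector $v$ satisfies $E\exp\{(v^TZ)^2/M\}\le2$ and $\mathrm{var}(v^TZ)\ge1/M$.

*Assumption 3.* The quantities $\|\gamma\|$, $\|\beta\|$ and $\max_a|\alpha_a-\alpha_0|$ are at most $M$.

*Assumption 4.* If $m\ge3$, the odds ratios $\theta_a=\exp(\alpha_a-\alpha_0)$ satisfy

$$\min_{a\ne a'}|\theta_a-\theta_{a'}|\ge1/M,\qquad\Big|\sum_ae_a\prod_{a'\ne a}(\theta_a-\theta_{a'})^{-1}\Big|\ge1/M.$$

Assumptions 2 and 3 correspond to the tail, eigenvalue and norm conditions of Chen et al. (2022). Assumption 4 holds, for large $M$, when $\alpha_a$ is linear in $e_a$ with a fixed nonzero slope. The sum is then proportional to a divided difference of the logarithm, whose derivatives never vanish.

Let $\mathcal P(\pi,s)$ be the class of populations (1) that satisfy Assumptions 1–4, have prevalence at most $\pi$, and have at most $s$ nonzero entries in $\gamma$. Taking $s=p$ imposes no sparsity. We let $p$, $q$, $s$ and $\pi$ depend on $n$, subject throughout to

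$$p\ge n,\qquad(\log n)^2\le q\le p,\qquad q=o(n^2),\qquad1\le s\le p,\qquad0<\pi\le1/2.$$

**THEOREM 1.** *Consider any row of the following table and any sequence of populations in $\mathcal P(\pi,s)$.*

| Statistic $T$ | Conditions | Bias order $B_n$ |
|---|---|---|
| $T_{\rm c}$ | $\pi\to0$ | $\pi$ |
| $T_{\rm e}$ | $m\ge3$, $\pi\to0$, $\Vert\beta\Vert\to0$ | $\pi^{m-1}$ |
| $T_{\rm s}$ | $m=2$, $s\log p=o(n)$ | $\pi s\log p/n$ |

*(a) Under $H_0$, $T=O_P(1+B_n^2/\epsilon_n^2)$. If also $B_n\ll\epsilon_n$, then $T\to N(0,1)$ in distribution.*

*(b) If $\|\beta\|\gg\epsilon_n+B_n$, then $T\ge c\|\beta\|^2/\epsilon_n^2$ with probability tending to one.*

*The first row does not need Assumption 4.*

To state the lower bounds, define

$$\mathcal R_n(\rho)=\inf_\phi\Big\{\sup_{\beta=0}E\phi+\sup_{\|\beta\|\ge\rho}E(1-\phi)\Big\}.$$

The infimum is over all tests and the suprema are over $\mathcal P(\pi,s)$. A supremum over an empty set is zero.

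**THEOREM 2.** *There is a constant $c>0$ for which the following statements hold, even if the prevalence is known to equal $\pi$ and the exposure distribution is known to be uniform.*

*(a) If $s\ge n^{1+\delta}$, then $\mathcal R_n(c\pi^{m-1})\to1$. If, in addition, Assumption 4 is removed from the class, then $\mathcal R_n(c\pi)\to1$.*

*(b) If $m=2$ and $p\ge s^{2+\delta}$, then $\mathcal R_n\{c\pi\min(1,s\log p/n)\}\to1$.*

*(c) If $\rho_n\ll\epsilon_n$, then $\mathcal R_n(\rho_n)\to1$.*

The alternatives in (a) and (b) have a single nonzero interaction at a known position. These bounds therefore also apply to maximum-type tests and to tests of one coefficient. The bound in (b) holds even when the covariate distribution is known.

For a fixed prevalence, part (a) exhibits an interaction of fixed nonzero size that no test detects. This contrasts with the fixed-dimensional theory of Chatterjee & Carroll (2005). Part (a) includes $p=q\ll n^2$, where the presence of the main effects is itself detectable. Its proof therefore gives both hypotheses the same dense main effects, and hides the interaction in the shape of the distribution of $Z^T\gamma$.

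Call $\rho_n^*$ the separation rate if $\mathcal R_n(\rho_n)\to0$ whenever $\rho_n\gg\rho_n^*$, and $\mathcal R_n(\rho_n)\to1$ whenever $\rho_n\ll\rho_n^*$.

**THEOREM 3.** *(a) If $s\ge n^{1+\delta}$, the separation rate is*

$$q^{1/4}n^{-1/2}+\pi^{m-1}.$$

*If Assumption 4 is removed, it is $q^{1/4}n^{-1/2}+\pi$ for every $m$.*

*(b) If $m=2$ and $p\ge s^{2+\delta}$, the separation rate is*

$$q^{1/4}n^{-1/2}+\pi\min(1,s\log p/n).$$

The benchmark in Chen et al. (2022) is consistency when $n\|\beta\|^2/q^{1/2}\to\infty$. For unrestricted main effects in dimension $p\ge n^{1+\delta}$, and under Assumptions 1–4, Theorem 3 shows that this benchmark is attainable if and only if

$$n\pi^{2(m-1)}=O(q^{1/2}).\tag{5}$$

In the setting of part (b), it is attainable if and only if

$$\pi\min(n,s\log p)=O(n^{1/2}q^{1/4}).$$

Since $q=o(n^2)$, the last condition is weaker than $s\log p=o(q^{1/2})$ even for a common disease.

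## 4. CASE-CONTROL STUDIES: ORDERS OF MAGNITUDE

The famine study analysed by Chen et al. (2022) has $n=153$ and sets of size $q=200$. Thus $\epsilon_n\approx0.30$, far above a prevalence of $0.01$. For a binary exposure, the two sides of (5) become equal near $n=1.4\times10^5$. For a prevalence of $0.1$ they become equal near $n=1400$, and a third exposure level moves this point back to $1.4\times10^5$.

These figures ignore constants and only illustrate scale. Independence of exposure is more plausible for genotypes than for the methylation measurements in that study, so we draw no conclusion about its findings.

## APPENDIX

### Preliminary lemmas

Let $F$ be the population law of $Z$, and let $\omega\le2\pi$ be the population disease odds. Put

$$\xi_a=e^{\alpha_a}/\omega,\qquad x_a=\xi_a\exp(Z^T\gamma+e_aG^T\beta).$$

By Assumption 1, the sampling density of $(Y,A,Z)$ with respect to counting measure and $F$ is

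$$f_{ya}=\frac{(1+\omega)\kappa_a}{2}\,\frac{x_a^y}{1+\omega x_a}.\tag{A1}$$

Call a positive function $f$ *moderate* if $|\log f(z)|\le C(1+\sum_j|v_j^Tz|)$ for a bounded number of unit vectors $v_j$. Sums, products and ratios of moderate functions are moderate.

**LEMMA 1.** *Suppose that Assumptions 1–3 hold and $f$ is moderate.*

*(a) We have $E_Ff\asymp1$. Under the law proportional to $f\,dF$, every unit vector $v$ satisfies $E\exp\{(v^TZ)^2/(2M)\}\le C$ and $\mathrm{var}(v^TZ)\ge c$.*

*(b) Let $\mu_f(u)$ be the mean of $G$ under the law proportional to $fe^{G^Tu}dF$. Then $\|\mu_f(u)-\mu_f(0)\|\ge c\|u\|$ for $\|u\|\le M$.*

*(c) We have $\xi_a\asymp1$. Hence $x_a$ and $f_{ya}$ are moderate.*

*Proof.* Assumption 2 bounds every fixed positive or negative moment of $f$. This gives $E_Ff\asymp1$ and, by the Cauchy–Schwarz inequality, the exponential bound. If $D$ is $v^TZ$ minus its tilted mean, then

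$$M^{-2}\le(E_FD^2)^2\le E_F(fD^2)\,E_F(D^2/f)\le CE_F(fD^2).$$

This proves (a).

For (b), $u^T\{\mu_f(u)-\mu_f(0)\}$ is the integral over $t\in[0,1]$ of the variance of $G^Tu$ under the tilt $fe^{tG^Tu}$. By (a), it is at least $c\|u\|^2$.

For (c), (A1) gives $E(x_A\mid Y=0)=1$. The law of the controls is at most twice the population law. Assumptions 2 and 3 therefore bound $E(x_A/\xi_0\mid Y=0)$ above, and Jensen's inequality bounds it below. Thus $\xi_0\asymp1$, and so $\xi_a\asymp1$. ∎

**LEMMA 2.** *Let $\psi_i=R_iG_i$ $(i=1,\ldots,N)$ be independent and identically distributed with mean $b$, where $N\asymp n$. Suppose that $E(v^T\psi_1)^2\ge c$ and $E(v^T\psi_1)^4\le C$ for all unit vectors $v$. Then*

$$T=K_n\|b\|^2/\epsilon_n^2+O_P(1+\|b\|/\epsilon_n),$$

*where $c\le K_n\le C$ with probability tending to one. If $\|b\|\ll\epsilon_n$, then $T\to N(0,1)$ in distribution.*

*Proof.* Let $\Omega=E\psi_1\psi_1^T$, whose eigenvalues lie in $[c,C]$. Conditioning on $\psi_2$ gives

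$$E(\psi_1^T\psi_2)^4\le CE\|\psi_2\|^4\le Cq^2.$$

The average of $(\psi_i^T\psi_j)^2$ over $i\ne j$ therefore has mean $\mathrm{tr}\,\Omega^2\asymp q$ and variance $O(q^2/n)$. By Hoeffding's decomposition, the average of $\psi_i^T\psi_j$ has mean $\|b\|^2$ and variance $O(\|b\|^2/n+q/n^2)$. The expansion follows.

If $\|b\|\ll\epsilon_n$, centring the $\psi_i$ in the numerator changes $T$ by $o_P(1)$. We use Theorem 1 of Hall (1984). It states that, for a symmetric degenerate kernel $k$, the sum $\sum_{i<j}k_{ij}$ is asymptotically normal with mean zero and variance $N^2Ek_{12}^2/2$, provided that

$$\frac{E[\{E(k_{13}k_{23}\mid\psi_1,\psi_2)\}^2]+N^{-1}Ek_{12}^4}{(Ek_{12}^2)^2}\to0.$$

For $k_{ij}=(\psi_i-b)^T(\psi_j-b)$, the first term of the numerator is $\mathrm{tr}\{(\Omega-bb^T)^4\}=O(q)$. Also $Ek_{12}^2/\mathrm{tr}\,\Omega^2\to1$. The ratio is thus $O(q^{-1}+n^{-1})$. ∎

**LEMMA 3.** *Let $S$ be a standard normal variable and $V$ a standard normal vector.*

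*(a) If $D$ is square integrable and $E\{S^jD(S)\}=0$ for $0\le j\le J$, then, for unit vectors $v$ and $v'$,*

$$|E\{D(v^TV)D(v'^TV)\}|\le|v^Tv'|^{J+1}ED(S)^2.$$

*(b) Let $k$ be $h$ or $1-h$, let $x\in\mathbb R$, and let $0\le\sigma\le1$. Then $\ell(t)=k(x+\sigma t)/Ek(x+\sigma S)$ satisfies*

$$|\log\ell(t)|\le\sigma(|t|+2),\qquad E\{\ell(S)-1\}^2\le C\sigma^2.$$

*Proof.* If $d_j$ are the normalized Hermite coefficients of $D$, the expectation in (a) is $\sum_{j>J}d_j^2(v^Tv')^j$.

For (b), $\log k$ is 1-Lipschitz, and Jensen's inequality gives $|\log Ee^{\pm\sigma|S|}|\le2\sigma$. This proves the first bound, which implies the second. ∎

### Proof of Theorem 1

Condition on all parts but the last, and let $b=E(RG)$. By Lemma 2, it suffices to verify its moment conditions, to show that $\|b\|=O_P(B_n)+o_P(\epsilon_n)$ under $H_0$, and to show in general that

$$\|b\|\ge c\|\beta\|-O_P(B_n)-o_P(\epsilon_n+\|\beta\|).$$

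We use $n^{-1/2}=o(\epsilon_n)$ throughout.

*The statistic $T_{\rm c}$.* For $0\le t\le C$ and $\|u\|\le M$, put $X_u=\exp(Z^T\gamma+G^Tu)$ and

$$\mu(t,u)=\frac{E_F\{GX_u/(1+tX_u)\}}{E_F\{X_u/(1+tX_u)\}},\qquad\nu(t,u)=\frac{E_F\{X_u/(1+tX_u)\}}{E_F\{1/(1+tX_u)\}}.$$

The denominators are bounded below. Directional derivatives of the integrands are dominated by polynomials in $X_u$ and in absolute values of linear forms of $G$. Hence all derivatives of $\mu$ and $\nu$ of any fixed order are bounded in operator norm.

By (A1), the case means and the ratios of cell probabilities are

$$\mu_a=E(G\mid Y=1,A=a)=\mu(\omega\xi_a,e_a\beta),\qquad r_a=P_{1a}/P_{0a}=\xi_a\nu(\omega\xi_a,e_a\beta).$$

Lemma 1 gives $P_{ya}\ge c$ and $\|\mu_a\|\le C$. For bounded weights, therefore,

$$b=\sum_aw_a\mu_a+O_P(n^{-1/2}).\tag{A2}$$

If also $|w_0|\ge c$, Lemma 1(a) gives the moment conditions.

For $T_{\rm c}$, (A2) becomes $b=\mu(0,e_1\beta)-\mu(0,0)+O_P(\pi+n^{-1/2})$. Lemma 1(b) completes this case.

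*The statistic $T_{\rm e}$.* Since $\pi$ and $\|\beta\|$ tend to zero, $\hat r_a=\xi_0\nu(0,0)\theta_a+o_P(1)$, where $\xi_0\nu(0,0)\asymp1$. By Assumptions 3 and 4, with probability tending to one,

$$c\le|w_a|\le C,\qquad\Big|\sum_aw_ae_a\Big|\ge c.$$

The function $\chi(t)=t\nu(t,0)$ has bounded derivatives, with $\chi(0)=0$ and $\chi'(0)\ge c$. It therefore has an inverse with bounded derivatives on a fixed interval $[0,c]$. Put $\Psi(x)=\mu\{\chi^{-1}(x),0\}$.

Let $\Sigma=\partial_u\mu(0,0)$. This is the covariance matrix of $G$ under the tilt $X_0$, so its eigenvalues are at least $c$. Since $|\chi(\omega\xi_a)-\omega\hat r_a|\le C\omega\|\beta\|+O_P(n^{-1/2})$, Taylor expansion gives

$$\mu_a=\Psi(\omega\hat r_a)+e_a\Sigma\beta+O_P(\pi\|\beta\|+\|\beta\|^2+n^{-1/2}).$$

The weights satisfy $\sum_aw_a\hat r_a^j=0$ for $0\le j\le m-2$. Expanding $\Psi$ about zero shows that $\sum_aw_a\Psi(\omega\hat r_a)=O_P(\pi^{m-1})$. Thus

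$$b=\Big(\sum_aw_ae_a\Big)\Sigma\beta+O_P(\pi^{m-1}+\pi\|\beta\|+\|\beta\|^2+n^{-1/2}),$$

as required.

*The statistic $T_{\rm s}$.* Put $d_n=(s\log p/n)^{1/2}$, which tends to zero. We first bound the lasso error by the localization argument of van de Geer (2008).

For every $\beta$, the unexposed subjects follow a logistic model with coefficient $\vartheta=(\log\xi_0,\gamma)$. Let $L_n$ be the average over the first part of $1-A$ times the logistic loss, and let $L$ be its expectation. Lemma 1(a) gives $L(\vartheta+\Delta)-L(\vartheta)\ge c_1\|\Delta\|^2$ on the constraint ball. Set $K=8\zeta(s+1)/c_1$.

The loss is 1-Lipschitz in the linear predictor, and the coordinates of $Z$ are sub-Gaussian under (A1). Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) show that

$$\sup_{\|\Delta\|_1\le K}|(L_n-L)(\vartheta+\Delta)-(L_n-L)(\vartheta)|$$

has $L^{\log p}$ norm at most $CK(\log p/n)^{1/2}$. For large $C_0$, this supremum is at most $\zeta K/4$ with probability at least $1-1/p$.

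Let $\hat\Delta$ be the estimation error, and put $\Delta=\min(1,K/\|\hat\Delta\|_1)\hat\Delta$. By convexity, the penalized objective is no larger at $\vartheta+\Delta$ than at $\vartheta$. On the event above,

$$c_1\|\Delta\|^2+\zeta\|\Delta\|_1\le\zeta K/4+2\zeta(s+1)^{1/2}\|\Delta\|\le\zeta K/2+c_1\|\Delta\|^2/2.$$

Thus $\|\Delta\|_1<K$, which forces $\Delta=\hat\Delta$, and $\|\hat\Delta\|\le Cd_n$. Every fixed moment norm of $\hat x-x_0$ is consequently $O_P(d_n)$.

By (A1), the exposure odds among controls are

$$g_*=\frac{f_{01}}{f_{00}}=\frac{\kappa_1}{\kappa_0}\,\frac{1+\omega x_0}{1+\omega x_1}.$$

At the grid point nearest to $(\kappa_1/\kappa_0,\omega,\theta_1)$,

$$|\log g-\log g_*|\le\omega|\hat x-x_0|+\omega|\theta_1\hat x-x_1|+C(1+\hat x)/n.$$

Write $D_g=g/(1+g)-g_*/(1+g_*)$ and $\|D_g\|_*^2=E\{(1-Y)D_g^2\}$. The excess squared loss in Step 2 is bounded, with mean $\|D_g\|_*^2$ and variance at most $4\|D_g\|_*^2$. Bernstein's inequality and a union bound over $O(n^3)$ grid points give

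$$\|D_{\hat g}\|_*\le C\min_g\|D_g\|_*+O_P\{(\log n/n)^{1/2}\}=O_P\{\pi d_n+\pi\|\beta\|+(\log n/n)^{1/2}\}.$$

Let $f=x_0f_{01}$, which is moderate. For any function $\varphi$ of $Z$ with sufficient moments, direct calculation from (A1) gives

$$E(AY\varphi)=\theta_1E_F(fe^{G^T\beta}\varphi),\qquad E(H\varphi)=E_F(f\varphi)-E_F\{f_{00}(\hat x-x_0)(\hat g-g_*)\varphi\}.$$

Now $\hat g-g_*=(1+\hat g)(1+g_*)D_{\hat g}$, and the first two factors are moderate. By the Cauchy–Schwarz inequality, the last expectation is $O_P(d_n\|D_{\hat g}\|_*)$, uniformly over $\varphi=1$ and $\varphi=v^TG$ with $\|v\|=1$. The averages in Step 3 have error $O_P(n^{-1/2})$. Therefore

$$b=\mu_f(\beta)-\mu_f(0)+O_P\{\pi d_n^2+\pi d_n\|\beta\|+d_n(\log n/n)^{1/2}+n^{-1/2}\}.$$

Since $(\log n/n)^{1/2}\le\epsilon_n$ and $d_n\to0$, Lemma 1(b) gives the required bounds on $b$.

Finally, with probability tending to one, $|R|$ is bounded by a moderate function and $R\ge1$ on $\{AY=1\}$. Lemma 1(a) then gives the moment conditions. ∎

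### Proof of Theorem 2

In each part the exposure is uniform. We construct a mixture of null sampling laws and a mixture of alternative sampling laws whose total variation distance tends to zero. This suffices, because $\mathcal R_n$ is at least one minus that distance.

*Part (a).* Moment-matched distributions along a hidden direction were used by Diakonikolas et al. (2017) for statistical-query lower bounds. Here both hypotheses have such a direction. We match moments within every disease–exposure cell and then replace the observations one at a time.

*Step 1: the populations.* Let $d=s-1$, and draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $Z_1$ be Bernoulli with mean $1/2$, let $V$ consist of the next $d$ coordinates of $Z$, and write $S=v^TV$. Any remaining coordinates are independent standard normal. Take $\theta_a=\exp(e_a)$ and $0<\rho\le1$.

Under the alternative, $V$ is standard normal and independent of $Z_1$, and the disease odds are

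$$\tau\theta_A\exp(S+\rho e_AZ_1).$$

Choose $\tau$ so that the prevalence is $\pi$. This choice does not depend on $v$, and $\tau\asymp\pi$ by Lemma 1(c).

Under the null hypothesis, the odds are $\tau\theta_Ae^S$. The covariate law is unchanged when $Z_1=0$. When $Z_1=1$, its density is multiplied by $1+\varphi(S)$, where $|\varphi|\le1/2$ and $\varphi$ has Gaussian mean zero. Both populations satisfy Assumptions 1–4 for large $M$.

*Step 2: moment matching.* Fix an integer $J>8/\delta$. In this step, expectations treat $S$ as standard normal. Put

$$K_j(u,t)=E\Big(\frac{S^je^{S+u}}{1+te^{S+u}}\Big),\qquad y_{ja}=K_j(\rho e_a,\tau\theta_a)-K_j(0,\tau\theta_a),$$

so that $|y_{ja}|\le C\rho$. We require, for $0\le j\le J$ and all $a$,

$$E\{S^j\varphi(S)\}=0,\qquad E\Big\{\frac{S^je^S\varphi(S)}{1+\tau\theta_ae^S}\Big\}=y_{ja}.\tag{A3}$$

Define

$$Q_0(x)=1,\qquad Q_l(x)=x^l\prod_{a<l}(1+\tau\theta_ax)^{-1}\quad(1\le l\le m).$$

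The divided difference of $\theta\mapsto x/(1+\tau\theta x)$ at $\theta_0,\ldots,\theta_{l-1}$ is $(-\tau)^{l-1}Q_l(x)$. Taking successive divided differences is an invertible operation. Thus (A3) is equivalent to a system

$$E\{S^jQ_l(e^S)\varphi(S)\}=y'_{jl}\qquad(0\le j\le J,\ 0\le l\le m),\tag{A4}$$

in which $y'_{j0}=0$ and $|y'_{jl}|\le C\rho\tau^{1-m}$.

For every $\tau\ge0$, the functions $t^jQ_l(e^t)$ are linearly independent on $[-1,1]$. Indeed, no nonzero polynomial in $(t,e^t)$ vanishes on an interval. After denominators are cleared, a linear relation would therefore give a relation among the $Q_l$ for each $j$. These relations are trivial, because $Q_l$ vanishes to order exactly $l$ at zero.

The Gram matrix of these functions on $[-1,1]$, with Gaussian weight, is continuous in $\tau\in[0,C]$. It consequently has a uniformly bounded inverse. Solve (A4) within their span, and set $\varphi=0$ outside $[-1,1]$. Then

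$$\sup|\varphi|\le C\max_{j,l}|y'_{jl}|,$$

which is at most $1/2$ for $\rho=c\pi^{m-1}$ with $c$ small.

When Assumption 4 is removed, take instead $\theta_a=1+e_a$ and $\rho\le\tau$. Then $y_{ja}$ is the value at $\theta_a$ of the function

$$\theta\mapsto K_j\{\rho(\theta-1),\tau\theta\}-K_j(0,\tau\theta).$$

The partial derivatives of $K_j$ are bounded. By the chain rule, the $i$th derivative of this function on $[1,2]$ is $O(\rho\tau^{i-1})$ for $0\le i\le m-1$. Hence $|y'_{jl}|\le C\rho/\tau$, and $\rho=c\pi$ is admissible.

In either case, the second set of equations in (A3) matches the moments of $S$ up to order $J$ on each event $\{Y=1,A=a,Z_1=1\}$. The first set then matches them on the corresponding events with $Y=0$. The populations coincide when $Z_1=0$.

It follows that $U=(Y,A,Z_1)$ has the same law in both populations, so both have prevalence $\pi$. The first $J$ moments of $S$ given $U$ also agree. Case-control sampling preserves the equality of the laws of $U$ and of these conditional moments.

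*Step 3: indistinguishability.* Let $P_*$ be the law under which $U$ has its common sampling distribution and $V$ is independent standard normal. The two sampling laws have densities $\ell_0(v^TV,U)$ and $\ell_1(v^TV,U)$ relative to $P_*$. Lemma 3(b) and $|\varphi|\le1/2$ give

$$0<\ell_0(t,U),\ \ell_1(t,U)\le Ce^{|t|}.$$

By Step 2, $D=\ell_0-\ell_1$ satisfies the condition of Lemma 3(a) for each value of $U$.

Let $\mathbb H_i$ be the law obtained by drawing $v$, then drawing the first $i$ observations from the null population and the rest from the alternative. Under $\mathbb H_i$ and $\mathbb H_{i-1}$, the observations other than the $i$th have the same law. They also give the same posterior $\Pi$ for $v$.

Let $v'$ be a further draw from $\Pi$. Given those observations, $v$ and $v'$ are independent with law $\Pi$. The Cauchy–Schwarz inequality and Lemma 3(a) yield

$$4\,\mathrm{TV}(\mathbb H_i,\mathbb H_{i-1})^2\le E\,E_{P_*}\Big\{\int D(v^TV,U)\,d\Pi(v)\Big\}^2\le CE|v^Tv'|^{J+1}.\tag{A5}$$

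To bound the overlap, suppose that the $n-1$ observations were instead drawn from $P_*$, independently of $v$, with $v'$ generated from them by the same rule. Then $v'$ would be independent of $v$. Hoeffding's inequality would bound the probability of $|v^Tv'|>t$ by $2e^{-dt^2/2}$.

The actual joint law has a density relative to this one whose second moment is at most $C^n$. By the Cauchy–Schwarz inequality,

$$\mathrm{pr}(|v^Tv'|>t)\le C^ne^{-dt^2/4}.$$

Take $t=n^{-\delta/4}$. Since $d\ge n^{1+\delta}/2$, this probability is at most $e^{-n}$ for large $n$. Summing the bounds from (A5) gives

$$\mathrm{TV}(\mathbb H_n,\mathbb H_0)\le Cn\{n^{-\delta(J+1)/8}+e^{-n/2}\}\to0.$$

*A second-moment bound.* Parts (b) and (c) use the second-moment method, as in Ingster et al. (2010). Suppose that, under $P_*$, the vector $V$ is standard normal and independent of a variable $U$ that includes $Y$. Suppose also that $P_v$ has relative density $\ell(v^TV,U)$ of the form in Lemma 3(b), with $\sigma\le\bar\sigma\le1$. Lemma 3(a) with $J=0$ gives

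$$1+\chi^2(E_vP_v^n,P_*^n)\le E\exp(Cn\bar\sigma^2|v^Tv'|),\tag{A6}$$

where $v$ and $v'$ are now independent draws from the prior.

*Part (b).* Unequal latent variances can imitate an interaction (Allison, 1999). We quantify this effect and hide the latent variable in a sparse direction.

Let $Z=(Z_1,\Lambda^{Z_1}V)$, where $Z_1$ is Bernoulli with mean $1/2$, the vector $V\in\mathbb R^{p-1}$ is independent standard normal, and $\Lambda>1$ is a numerical constant chosen below. Form $s$ disjoint groups of $\lfloor(p-1)/s\rfloor$ coordinates. Let $v$ equal $s^{-1/2}$ at one uniformly chosen position in each group, and zero elsewhere.

The null population has risk

$$h(\alpha+A+\sigma\Lambda^{Z_1}v^TV),$$

where $\Lambda\sigma\le1$ and $\alpha$ makes the prevalence $\pi$. Its main effect vector $(0,\sigma v)$ is $s$-sparse.

The alternative has the same covariate law and the same law of $U=(Y,A,Z_1)$, but $V$ is independent of $U$. Put $L_t(x)=h^{-1}\{Eh(x+tS)\}$. The alternative is a saturated logistic model in $(A,Z_1)$, with interaction

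$$\beta_1=\int_\alpha^{\alpha+1}\{L'_{\Lambda\sigma}(x)-L'_\sigma(x)\}\,dx.$$

Lemma 3(b) gives $|L_t(x)-x|\le4t$ for $0\le t\le1$. Hence both populations belong to the class for large $M$, and $e^\alpha\asymp\pi$ with numerical constants.

Differentiation gives the attenuation formula of Neuhaus et al. (1991),

$$1-L_t'(x)=\frac{\mathrm{var}\,h(x+tS)}{Eh(x+tS)\{1-Eh(x+tS)\}}.$$

For $x\in[\alpha,\alpha+1]$ and $t\le1$, the denominator has order $\pi$. Gaussian integration by parts and the Gaussian Poincaré inequality place the numerator between

$$t^2\{Eh'(x+tS)\}^2\quad\text{and}\quad t^2E\{h'(x+tS)^2\}.$$

Both have order $\pi^2t^2$, because $\log h'$ is 1-Lipschitz. Thus $c_2\pi t^2\le1-L'_t(x)\le C_2\pi t^2$ for numerical constants $c_2$ and $C_2$. Choosing $\Lambda^2=2C_2/c_2$ gives $|\beta_1|\ge C_2\pi\sigma^2$.

Take $\sigma^2=c\min(1,s\log p/n)$, and apply (A6) with the alternative as $P_*$. For large $n$, the variable $sv^Tv'$ is binomial with $s$ trials and success probability at most $2s/p$. Let $\delta'=\delta/(4+2\delta)$. For small $c$, the right side of (A6) is at most

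$$E\,p^{\delta'sv^Tv'}\le\exp(2s^2p^{\delta'-1})\le\exp(2p^{-\delta'})\to1.$$

*Part (c).* Let $Z$ be standard normal, $\gamma=0$ and $\beta=\rho_nv$, where $v$ is uniform on $\{\pm q^{-1/2}\}^q$. Take $\alpha_a=\alpha+e_a$, with $\alpha$ giving prevalence $\pi$.

The null population has the same law of $(Y,A)$, with $Z$ independent of this pair. Its exposure effects are $L_{\rho_ne_a}(\alpha_a)=\alpha_a+O(\rho_n)$, so it belongs to the class for large $n$. The right side of (A6) is $E\exp(Cn\rho_n^2|v^Tv'|)$. This tends to one, because $q^{1/2}v^Tv'$ is sub-Gaussian and $n\rho_n^2/q^{1/2}\to0$. ∎

### Proof of Theorem 3

It suffices to prove each limit along a further subsequence of any given subsequence. For the lower bounds, choose a subsequence along which the same term of the claimed rate is the larger one, and apply Theorem 2.

For the upper bounds, we may assume $\rho_n\le M$, since otherwise the alternative is empty. In part (a), $\rho_n\gg\rho_n^*$ then forces $\pi\to0$. Given a statistic from Theorem 1, reject when

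$$T>\rho_n(\epsilon_n+B_n)/\epsilon_n^2.\tag{A7}$$

If $\rho_n\gg\epsilon_n+B_n$, both error probabilities tend to zero along every sequence of populations covered by that theorem.

In part (a), use $T_{\rm c}$ when $m=2$ or when Assumption 4 is removed. Otherwise, reject if $T_{\rm e}$ satisfies (A7) or if $T_{\rm c}>(\epsilon_n+\pi)/\epsilon_n^2$. The second event has vanishing null probability, because $\epsilon_n+\pi\to0$.

Any sequence of alternatives has a subsequence along which $\|\beta\|$ either tends to zero or is bounded away from zero. Theorem 1(b) shows that $T_{\rm e}$ rejects in the first case and $T_{\rm c}$ in the second, with probability tending to one.

In part (b), pass to a subsequence along which $s\log p/n$ either tends to zero or is bounded away from zero. In the first case use $T_{\rm s}$ in (A7). In the second, the claimed rate has order $\epsilon_n+\pi$, so again $\pi\to0$, and $T_{\rm c}$ attains it. ∎
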